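# Multi-Period Convex Hulls of the AC Power Flow Equations and the Approximability of Storage Scheduling in Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The scheduling of distributed energy storage (DES) in radial networks is studied with the exact branch flow equations, second-order storage losses, any number of units and periods, and objectives that need not increase with the losses. A relaxation is formed from the convex hulls of all windows of $K$ consecutive periods. Under a standard loading condition, its points are rounded to schedules that satisfy the power flow equations and energy limits exactly and lose at most $\varepsilon$ in normalized cost. The complexity depends on how often the operating limits may be exceeded by more than $\varepsilon$. If an $\varepsilon$ fraction of limit–period pairs is exempt, there is a polynomial-time approximation scheme. If an $\varepsilon$ fraction of periods is exempt, there is a quasi-polynomial scheme, and no polynomial one exists under the exponential time hypothesis. In that case windows of length $(\log n)^{(1/\varepsilon)^{\Theta(1)}}$ are necessary and sufficient for $n$ buses. If no period is exempt, the problem is NP-hard for a fixed $\varepsilon$.

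## I. INTRODUCTION

Storage ties the operating points of a feeder together over time, and each of these points must satisfy the non-convex *DistFlow* equations [1]. Their conic relaxation is exact under conditions on the objective and the limits [2]–[4]. Reference [5] extends such conditions to storage and bounds the relaxation gap.

Li and Vittal [6] formulated a DES optimal scheduling (DESOS) problem with quadratic battery and converter losses, and convexified it one equation at a time. In their experiments, large errors remain for negative prices and for voltage regulation. They proposed the hull of the entire network model as the next step. Two questions lie behind this proposal: how much of the problem must be convexified to approach the global optimum, and how hard is that optimum to approximate?

Exact feasibility is NP-hard on trees even for one period [7]. Approximation schemes are known for bounded treewidth [8] and for discrete demands in radial networks [9]. The treewidth of DESOS, however, grows with the smaller of the number of units and the number of periods, so the formulation of [8] is exponential in that quantity. The multi-period hull results of [10] concern one unit without a network.

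This paper makes three contributions: 1) it bounds the gap of a $K$-period hull independently of the horizon and of the storage capacities; 2) it derives approximation schemes for DESOS; 3) it proves lower bounds on both the running time and the window length.

The main tool is a rounding method that chooses among plans gradually, over many time scales. It adapts Kahane's smooth martingale construction [11], with an update of Bush–Mosteller type [12]. The random offset is Baker's shifting idea [13], and the linear program uses the tree technique of [8]. The running-time lower bound uses a subexponential reduction, as in [14].

Section II bounds the gap of the hull, Section III gives the algorithms, and Section IV constructs the worst cases.

## II. MULTI-PERIOD CONVEX HULL OF AC POWER FLOW WITH STORAGE

### A. AC Power Flow and DES in Radial Networks

The network is a tree on buses $0,\dots,n$. The substation bus $0$ has $v_0=1$ and one outgoing branch. In each period $t=1,\dots,T$, and for each branch $ik$ directed away from bus $0$,

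$$s_k^0+R_ku_k=\sum_{l:\,k\to l}S_{kl}-(S_{ik}-z_{ik}\ell_{ik}),\tag{1a}$$

$$v_k=v_i-2\,\mathrm{Re}(z_{ik}^*S_{ik})+|z_{ik}|^2\ell_{ik},\qquad v_i\ell_{ik}=|S_{ik}|^2.\tag{1b}$$

Each DES unit follows the model of [6], scaled by its rating:

$$e_k=p_k+(\alpha_kp_k^2+\beta_kq_k^2)/v_k,\qquad u_k=p_k+\mathrm jq_k,\tag{2a}$$

$$E_{k,t}=E_{k,t-1}-e_{k,t},\qquad 0\le E_{k,t}\le D_k.\tag{2b}$$

Here $0\le\beta_k\le\alpha_k$, and $E_{k,0}$ is given. The *operating limits* are

$$\underline v_k\le v_k\le\overline v_k,\qquad \ell_{ik}\le\overline\ell_{ik},\qquad |S_{ik}|\le\overline S_{ik},\qquad |u_k|\le1,\tag{3}$$

together with any bounds on the active and reactive power leaving bus $0$. Transformer core losses are not modeled.

TABLE I
NOMENCLATURE

| Symbol | Quantity |
|---|---|
| $V_k$, $v_k$ | Voltage phasor and its squared magnitude |
| $z_{ik}$, $S_{ik}$, $\ell_{ik}$ | Branch impedance, complex flow and squared current |
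| $s_k^0$ | Uncontrolled net injection, which may vary with $t$ |
| $R_k$ | Converter rating, zero at a bus without DES |
| $E_{k,t}$, $D_k$ | Charge and capacity, in periods at rated power |
| $Z_{kl}$ | Impedance shared by the paths from $0$ to $k$ and to $l$ |
| $\hat s_k$ | Largest magnitude of $s_k^0$ over time, plus $2R_k$ |
| $\sigma_{ik}$ | Sum of $\hat s_l$ over the buses fed by branch $ik$ |
| $N$ | Bit length of the rational input |

It is assumed throughout that

$$\sum_l|Z_{kl}|\hat s_l\le\tfrac16,\qquad \alpha_k\le\tfrac1{20},\qquad \underline v_k\ge\tfrac12\qquad\text{for all }k.\tag{4}$$

The first inequality is a load-flow solvability condition of the usual kind [15]. Constants in $O(\cdot)$ are absolute.

The *normalized variables* are $v_k$, $u_k$, $e_k$, $S_{ik}/\sigma_{ik}$ and $\ell_{ik}/\sigma_{ik}^2$, with $0/0=0$. The cost of period $t$ is a sum of continuous piecewise linear functions, each of one real normalized variable. No monotonicity or convexity is required. This covers energy purchases at prices of either sign, losses, and voltage deviation. Let $W_t$ be the sum of the Lipschitz constants of these functions, and put $W=\sum_tW_t$. DESOS minimizes the total cost subject to (1)–(3). Its value is denoted OPT.

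The *control* of a unit is $y_k=e_k+\mathrm jq_k$. The following proposition is proved in the Appendix.

**Proposition 1.** In each period, a control with all $|y_k|\le3/2$ determines a unique solution of (1) and (2a) with $|V_k-1|\le1/4$ and $|u_k|\le2$. Every solution satisfying (3) is of this form, with $|y_k|\le1.1$. Each normalized variable $g$ satisfies

$$|g(y)-g(y')|\le O(1)\sum_kw_k|y_k-y_k'|,\tag{5}$$

where the weights $w_k\ge0$ sum to one and do not depend on $y,y'$.

A *schedule* is a sequence of such controls satisfying (2b). It therefore satisfies (1) and (2) exactly.

Fix $0<\varepsilon\le1/2$. An operating limit is *missed* in a period if it is violated by more than $\varepsilon$ in the normalized variables. A period is *bad* if some limit is missed in it, and *good* otherwise. A schedule has

- **grade I** if at most an $\varepsilon$ fraction of the limit–period pairs are missed;
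- **grade II** if at most an $\varepsilon$ fraction of the periods are bad;
- **grade III** if no period is bad.

Exemptions of this kind occur in practice. For example, the main voltage band of EN 50160 applies to 95% of the ten-minute intervals of a week.

### B. The Convex Hull of K Periods

A *plan* on an interval of periods is a solution of (1)–(3) on that interval, with arbitrary starting charges in $[0,D_k]$. It is recorded as the vector of its network variables, charges and period costs.

The relaxation $\mathcal H_K$ has one such vector for the whole horizon, with the given initial charges. Its restriction to each interval of at most $K$ periods must lie in the convex hull of the plans on that interval. The objective is the sum of the period costs, and its minimum is at most OPT.

The difficulty in rounding is that capacities differ. Changing plans at regular intervals creates charge mismatches that are too large for units whose capacity is comparable to the interval. The method below changes the mixture of plans only slightly at each time scale.

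Let $\theta=\varepsilon/C$ for a large absolute constant $C$, rounded down to the reciprocal of an integer. For $\nu\in\{1,n\}$, set

$$H=\lceil8\theta^{-2}\ln(1/\theta)\rceil,\qquad B=\lceil\theta^{-5}\ln(3\nu)\rceil,\qquad K=B^H.\tag{6}$$

Since $\theta$ is small, taking logarithms shows that $2K^2\exp(-\theta^2B/32)\le\theta^4/\nu$.

**Proposition 2.** Let $I_0,\dots,I_K$ be nonempty compact intervals, let $d_1,\dots,d_K$ be real, and let $\delta\ge0$. Suppose that for all $s<t$ there are $x\in I_s$ and $x'\in I_t$ with

$$\Big|x'-x-\sum_{s<r\le t}d_r\Big|\le\delta(t-s).$$

Then there are $\tilde E_t\in I_t$ with $|\tilde E_t-\tilde E_{t-1}-d_t|\le\delta$ for all $t$.

**Proof.** Put $P_t=\sum_{r\le t}d_r$ and $I_t-P_t=[a_t,b_t]$. The hypothesis gives $a_s-b_t\le\delta|t-s|$ for all $s,t$. The function $t\mapsto\max_s(a_s-\delta|t-s|)$ is therefore $\delta$-Lipschitz with values in $[a_t,b_t]$. Adding $P_t$ gives $\tilde E_t$. □

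Let $\mu$ be a finitely supported distribution of plans on a window of $K$ periods. The window is the block of level $H$. Each block of level $j\ge1$ is divided into $B$ consecutive children of length $B^{j-1}$. Distributions are assigned to blocks from the top down, starting with $\mu$. If a block has distribution $m$, then:

- its first and last children inherit $m$;
- every other child independently draws a plan $\pi$ from $m$ and receives $(1-\theta)m+\theta\mathbf 1_\pi$, where $\mathbf 1_\pi$ is the point mass at $\pi$.

Let $m_t^{(j)}$ be the distribution of the level-$j$ block containing $t$, and put $m_t=m_t^{(0)}$. As $j$ decreases, these distributions form a martingale. The mean of a quantity under $m$ is written $\langle m,\cdot\rangle$.

**Proposition 3.** Fix a unit with capacity $D$. With probability at least $1-\theta^4/\nu$, there are $\tilde E_0,\dots,\tilde E_K\in[0,D]$ such that

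$$\tilde E_0=\langle\mu,E_0\rangle,\qquad \tilde E_K=\langle\mu,E_K\rangle,\qquad |\tilde E_{t-1}-\tilde E_t-\langle m_t,e_t\rangle|\le13\theta.$$

**Proof.** A child is within $\ell_1$-distance $2\theta$ of its parent and of each sibling. Two adjacent blocks of the same level are the last and the first descendants, at that level, of two siblings. They inherit the distributions of those siblings, so they are also within $2\theta$ of each other.

Consider $J=(s,t]$, and let $j$ be least with $|J|\le B^j$. Put $\bar m=m_{s+1}^{(j)}$ if $t<K$, and $\bar m=m_K^{(j)}$ if $t=K$. By the inheritance rule, $\bar m=\mu$ whenever $s=0$ or $t=K$.

Let $j'=\max(j-2,0)$. The interval $J$ meets at most two blocks of level $j$, so $\|m_r^{(j')}-\bar m\|_1\le6\theta$ for $r\in J$. Since $|e_r|\le2$ in every plan,

$$\Big|\sum_{r\in J}\langle m_r^{(j')}-\bar m,e_r\rangle\Big|\le12\theta|J|.$$

The remainder $\sum_{r\in J}\langle m_r-m_r^{(j')},e_r\rangle$ vanishes if $j\le2$. Otherwise, condition on the distributions at level $j'$. The remainder is then a sum of independent centered terms, one for each block $Q$ of that level, bounded by $c_Q=4|Q\cap J|$. Because $|J|>B^{j-1}$,

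$$\sum_Qc_Q^2\le16B^{j-2}|J|\le16|J|^2/B.$$

Hoeffding's inequality bounds the probability that such a sum exceeds $x$ in absolute value by $2\exp(-x^2/(2\sum c_Q^2))$. The remainder thus exceeds $\theta|J|$ with probability at most $2\exp(-\theta^2B/32)$.

By a union bound over at most $K^2$ intervals, with the stated probability every $J$ satisfies

$$\Big|\langle\bar m,E_s\rangle-\langle\bar m,E_t\rangle-\sum_{r\in J}\langle m_r,e_r\rangle\Big|\le13\theta|J|.$$

Apply Proposition 2 with $d_r=-\langle m_r,e_r\rangle$, with $I_0$ and $I_K$ the two prescribed points, and with $I_t=[0,D]$ otherwise. □

**Theorem 1.** Let $K$ be given by (6), so that

$$K=\big(\varepsilon^{-1}\log 3\nu\big)^{O(\varepsilon^{-2}\log(1/\varepsilon))}.$$

If $\mathcal H_K$ has a feasible point of cost $F$, then there is a schedule of cost at most $F+\varepsilon W$. It has grade I if $\nu=1$, and grade II if $\nu=n$.

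**Proof.** For use in Section III, the argument allows plans that have $|y_k|\le5/4$ and violate (3) by $O(\theta)$.

(i) *Construction.* Cut the horizon into windows of $K$ periods at a uniformly random offset. On each window, write the given point as the mean of a distribution $\mu$ of plans. Pad the first and last windows with dummy periods in which $e=0$. Generate the distributions $m_t$ on each window.

If the event of Proposition 3 occurs for a unit, that unit follows $\tilde E$ and uses reactive power $\langle m_t,q_t\rangle$. Otherwise the unit *fails* in that window and uses $\langle\mu,y_t\rangle$. In both cases its charge stays within its limits and equals the mean charge at both ends of the window. These means agree between consecutive windows, and all controls have modulus at most $3/2$. The result is a schedule.

(ii) *Distance from a plan.* For the analysis, draw $\pi_t$ from $m_t$. Given the offset, $\pi_t$ has distribution $\mu$. A random update $m'=(1-\theta)m+\theta\mathbf 1_\pi$ satisfies

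$$\mathbb E\big[1-\|m'\|_2^2\,\big|\,m\big]=(1-\theta^2)(1-\|m\|_2^2).$$

The base-$B$ digits of the position of $t$ in its window are independent and uniform. Each digit other than $0$ and $B-1$ causes a random update. Hence $\rho_t=1-m_t(\pi_t)$ satisfies

$$\mathbb E\rho_t=\mathbb E[1-\|m_t\|_2^2]\le(1-\theta^2/2)^H\le\theta^4.$$

If $\chi_k$ indicates failure of unit $k$ in this window, then

$$|y_{k,t}-y_{k,t}^{\pi_t}|\le3\rho_t+13\theta+3\chi_k.\tag{7}$$

(iii) *Cost and limits.* By (5) and (7), the expected cost is at most $F+O(\theta)W$. A given limit is violated in period $t$ by at most $O(\theta+\rho_t+\sum_kw_k\chi_k)$. Each of the two random terms has mean at most $\theta^4$. By Markov's inequality, the violation exceeds $\varepsilon/4$ with probability at most $2\theta^3$.

If $\nu=n$, the probability that any unit fails in the window is at most $\theta^4$. The bound $2\theta^3$ then holds for all limits of period $t$ together.

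Let $\psi$ be the fraction of missed pairs if $\nu=1$, and of bad periods if $\nu=n$. By (5), every schedule costs at least $F-C_1W$ for an absolute constant $C_1$. Put

$$\Phi=(\text{cost}-F)/W+(C_1+1)\psi/\varepsilon,\tag{8}$$

omitting the first term if $W=0$. Then $\mathbb E\Phi\le O(\theta)\le\varepsilon/2$. Any outcome with $\Phi\le\varepsilon$ has cost at most $F+\varepsilon W$ and $\psi\le\varepsilon$. □

## III. APPLICATION: APPROXIMATION SCHEMES FOR DES OPERATION

### A. A Finite Model of One Window

Insert branches of zero impedance so that each bus has at most two children. With the normalized currents $\iota_{ik}=I_{ik}/\sigma_{ik}$, the equations of one period are

$$V_k=V_i-z_{ik}\sigma_{ik}\iota_{ik},\qquad 
\iota_{ik}=\sum_{l:\,k\to l}\frac{\sigma_{kl}}{\sigma_{ik}}\iota_{kl}-\frac1{\sigma_{ik}}\Big(\frac{s_k^0+R_ku_k}{V_k}\Big)^{*},\tag{9a}$$

$$u_k=y_k-(\alpha_kp_k^2+\beta_kq_k^2)/|V_k|^2.\tag{9b}$$

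All coefficients are bounded. In particular, $z_{ik}=Z_{kl}-Z_{il}$ for every bus $l$ fed by $ik$, so (4) gives $|z_{ik}|\sigma_{ik}\le1/3$.

Restrict charges to the points of $E_{k,0}+\theta\mathbb Z$ within $2T$ of $E_{k,0}$. Restrict controls to $|y_k|\le5/4$ and $\mathrm{Im}\,y_k\in\theta\mathbb Z$. Place $V,u,\iota$ on a grid of mesh $\zeta=\theta/n^2$, within $|V-1|\le1/4$ and $|u|,|\iota|\le2$.

The *label* of branch $ik$ lists $(V_i,\iota_{ik})$ over the window. A *configuration* of a bus consists of its own variables over the window and the labels of its incident branches. It must satisfy (2b) exactly, (9) within $C_2\zeta$, and its operating limits within $C_2\theta$, for a large absolute constant $C_2$. Each bus has at most $(N/\theta)^{O(K)}$ configurations.

Every feasible schedule gives consistent configurations. Round its charges toward their initial values and its reactive powers to the grid. This changes each control by $O(\theta)$. Then round the solution given by Proposition 1. By (5), the cost changes by $O(\theta)W$.

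Conversely, take consistent configurations. Summing the current equations over subtrees and the voltage equations along paths shows that they satisfy the fixed-point equation (12) within $O(n^2\zeta)=O(\theta)$. That map is a contraction, so their values are within $O(\theta)$ of the exact solution for their controls. They therefore define a plan of the kind allowed in the proof of Theorem 1.

### B. A Linear Relaxation of DESOS

For a fixed offset, introduce a probability distribution over the configurations of each bus in each window. Require that:

1. the two ends of each branch induce the same distribution of its label;
2. each mean final charge equals the mean starting charge in the next window;
3. the first mean starting charges are the given $E_{k,0}$.

Minimizing the expected cost is a linear program of size $(N/\theta)^{O(K)}$.

**Theorem 2.** There are deterministic algorithms that either correctly declare DESOS infeasible or return a schedule of cost at most $\mathrm{OPT}+\varepsilon W$ with:

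(i) grade I, in time $N^{\exp(O(\varepsilon^{-2}\log^2(1/\varepsilon)))}$;

(ii) grade II, in time $\exp\big((\varepsilon^{-1}\log N)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\big)$.

**Proof.** Take $\nu=1$ or $\nu=n$, and solve the linear program for each of the $K$ offsets. If one is infeasible, so is DESOS. Otherwise each has value at most $\mathrm{OPT}+O(\theta)W$.

In a window, requirement 1 allows consistent configurations of positive weight to be selected from the root downward. Subtract their smallest weight from each of them, and repeat. Every step makes a variable zero. This yields a distribution $\mu$ on at most $(N/\theta)^{O(K)}$ plans. Requirements 2 and 3 give the agreement of mean charges used in Theorem 1. Its proof therefore applies, with $F$ the expected plan cost averaged over the offsets.

The rounding of a window makes at most $2K$ draws, so all its outcomes can be listed in time $(N/\theta)^{O(K^2)}$. For each outcome, the formula in Proposition 2 produces $\tilde E$ whenever it exists. Evaluate the network variables to accuracy $\theta$ by iterating (12), and count a limit as missed if its computed violation exceeds $\varepsilon/2$. This counts every true miss and preserves the probability bounds in Theorem 1.

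For a fixed offset, (8) is a constant plus a sum over windows. Minimize it window by window and take the best offset. The result has $\Phi=O(\theta)$, which gives the cost and the grade. Substituting (6) gives the running times. □

### C. Discussion

**Short time steps**

Capacities measured in periods grow as the time step shrinks. In this regime the one-period hull suffices, with ordinary independent rounding.

**Proposition 4.** Suppose every unit starts at least $\Lambda=C_3\varepsilon^{-2}\ln(nT/\varepsilon)$ away from both charge limits, for a large absolute constant $C_3$. Then a feasible point of $\mathcal H_1$ with cost $F$ yields a grade III schedule of cost at most $F+\varepsilon W$.

**Proof.** Draw one plan independently in each period. For each unit, apply Proposition 2 with $d_t=-e_t$, $\delta=\theta$, $I_0=\{E_0\}$ and $I_t=[0,D]$ for $t\ge1$. On intervals of length at most $\Lambda/2$, its hypothesis holds with $x=E_0$. On each longer interval, it holds with the mean charges except with probability $2\exp(-\theta^2\Lambda/64)$. The total failure probability is at most $\theta/2$.

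The sampled cost has mean $F$ and is at least $F-C_1W$. It is therefore at most $F+\varepsilon W/2$ with probability at least $\theta$. Both events occur together with positive probability. Controls then change by at most $\theta$, and (5) completes the proof. □

**Meshed networks**

Propositions 2 and 3 do not involve the topology. Theorem 1 thus holds in any network for which the conclusion of Proposition 1 holds. Theorem 2 also uses the tree to optimize over a window.

## IV. WORST-CASE STUDY

### A. Case Design

The hard cases are described as rooted trees of *stations*. Station $a$ has a signal $x_a(t)\in[-1,1]$. There are three types:

- A *switch* has $x_a(t)=\pm1$.
- A *cell* is a lossless store with given capacity and initial charge, and $x_a(t)$ is its discharge.
- A *drain* is a cell that starts full and has $x_a(t)\ge0$.

Let $X_a(t)$ be the sum of the signals on the path from the root to $a$, both included. A *monitor* bounds $X_a(t)$ in specified periods. Voltages can implement these rules, as shown in the Appendix.

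**Proposition 5.** Consider $M$ stations, with at most $d$ on a root path and monitor bounds in $[-d,d]$. Let $h>0$ be rational, with $dh$ below a small absolute constant. One can construct in polynomial time a DESOS instance satisfying (4), with $n=4M$, zero cost, and one lossless unit per station. A cell has signal $p=e$. A switch has capacity zero and signal $q$. In each period:

(i) signals obeying the rules satisfy (3), when the other component of each $u$ is zero;

(ii) if a schedule violates no limit by more than $h^5$, its signals obey the switch, sign and monitor rules within $\eta=O(dh)$.

Below, $h$ is chosen with $\varepsilon\le h^5\le2\varepsilon$, so (ii) applies in good periods. In all periods $|x_a|\le2$.

### B. Test-Bed Systems

Two of the constructions share the following frame. The root is a switch. The periods after the first are grouped in consecutive *pairs*, each with slots $0$ and $1$. For each pair, a cell of capacity 1 and initial charge $1/2$ hangs below the root. It is monitored by $X=0$ during that pair.

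In an exact solution the root can play $-1$ in either slot and $+1$ in the other, since the cell can fill or empty in period 1. In any schedule, the root signals in a pair of good periods have opposite signs, because otherwise the cell's charge would change by at least $2-4\eta>1$. The *bit* of such a pair is the slot with the negative signal. Other pairs receive an arbitrary bit.

A block of level 0 is a pair. A block of level $j$ consists of $L$ consecutive blocks $J_1,\dots,J_L$ of level $j-1$, where $L$ is a large multiple of 4.

Let $\mathrm{err}(J)$ count $\eta$ for each good period and 2 for each bad period of an interval $J$. Write Err for its value on the whole horizon. A grade II schedule has $\mathrm{Err}\le(\eta+2\varepsilon)T$. With $x^+=\max(x,0)$, a drain of capacity $D$ satisfies

$$\sum_{t\in J}x^+(t)\le D+\mathrm{err}(J).\tag{10}$$

Suppose a path of drains below the root ends in a monitor $X\ge0$, active in slot $b$ of a pair $J$ whose bit is $b$. In that slot,

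$$\sum_{\text{drains on the path}}x^+\ge1-\mathrm{err}(J).\tag{11}$$

This follows from Proposition 5 if both periods are good, and is trivial otherwise.

### C. Results and Observations

The exponential time hypothesis (ETH) [16] implies that 3-SAT with $r$ variables cannot be decided in time $2^{o(r)}$.

**Theorem 3.** There is a constant $a_0>0$ such that the following hold for every sufficiently small fixed $\varepsilon$.

(i) It is NP-hard to distinguish feasible instances from instances with no grade III schedule.

(ii) Under ETH, feasible instances cannot be distinguished from instances with no grade II schedule in time $\exp\big((\log N)^{a_0\log(1/\varepsilon)}\big)$.

(iii) For infinitely many $n$, some instance has no grade II schedule although $\mathcal H_K$ is feasible for all $K\le(\log n)^{a_0\varepsilon^{-1/5}}$.

**Proof of (i).** Take a 3-SAT formula. The root is a full cell of capacity $0.2$, monitored by $|X|\le0.1$. Below it, place one switch per variable. Below each switch, place a cell of capacity 1 and initial charge $1/2$, monitored by $|X|\le0.1$ for $t\ge2$.

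In a grade III schedule, the signal of this cell has magnitude at least $0.8-3\eta$ for $t\ge2$, and sign opposite to that of its switch. Its capacity forces the signs to alternate. Call the variable true if the switch is positive in even periods.

After period 1, give each clause six periods with the root monitored by $X\ge0$, followed by two rest periods. Each literal receives two consecutive periods of the six. Monitor its switch by $X\ge-0.9$ in the even one if the literal is positive, and in the odd one otherwise. A false literal forces the root to discharge at least $0.1-2\eta$. Three false literals force a net discharge of at least $0.3-9\eta>0.2$, which is impossible. A grade III schedule therefore gives a satisfying assignment.

Conversely, take a satisfying assignment. Each lower cell fills or empties in period 1 and then cancels its switch. The root discharges $0.1$ per false literal and recharges in the rest periods. All rules hold exactly.

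**Proof of (ii).** Put $c=\lceil a_0\log(1/\varepsilon)\rceil+1$. The greedy Gilbert–Varshamov construction gives, in time $2^{O(L)}$, a binary code of length $L$ with $\kappa=\lfloor L/10\rfloor$ message bits and distance at least $L/4$. For a 3-SAT formula with $r$ variables, choose $L=O(r^{1/c})$ with $\kappa^c\ge r$. Index the variables by elements of $[\kappa]^c$. Use the frame of Section IV-B with three blocks of level $c$, so that $T=6L^c+1$.

*Encoding.* A message of level $j$ is a map $A:[\kappa]^j\to\{0,1\}$. A message of level 0 is written as the bit of a pair. For $j\ge1$, encode each row $A(\xi,\cdot)$ as a codeword $\gamma^\xi$, and write the message $\xi\mapsto\gamma_l^\xi$ on the subblock $J_l$.

*Readers.* Put $g_j=(L/4)^j$. For a block $J$ of level $j$, an index $\xi\in[\kappa]^j$ and a bit $b$, define a forest of drains $G(J,\xi,b)$.

- At level 0 it is one drain of capacity 0, monitored by $X\ge0$ in slot $b$ of $J$.
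- For $j\ge1$, $G(J,(\xi,i),b)$ has one drain for every codeword $\gamma$ whose $i$th message bit is $b$. This drain has capacity $\frac34Lg_{j-1}$. Below it hang fresh copies of $G(J_l,\xi,\gamma_l)$ for $l=1,\dots,L$.

*Tests.* Attach the following drains directly to the root.

1. For each block $J$ of level $j\ge1$, each $\xi\in[\kappa]^{j-1}$ and each word $\omega\in\{0,1\}^L$, attach a drain above copies of the $G(J_l,\xi,\omega_l)$. Its capacity is $\mathrm{agr}(\omega)g_{j-1}$, where $\mathrm{agr}(\omega)$ is the largest number of positions in which $\omega$ agrees with a codeword.
2. For each variable $\xi$ and each ordered pair $J\ne J'$ of top blocks, attach a drain of capacity $g_c$ above $G(J,\xi,0)$ and $G(J',\xi,1)$.
3. For each clause, attach a drain of capacity $2g_c$ above three readers, one in each top block, for the values that falsify its three literals.

*Satisfiable formulas.* Write a satisfying assignment on all three top blocks. The claim is that the monitors of a level-$j$ reader can be met if the drains above it supply a certain demand, supported on $J$ and with values in $[0,1]$. This demand has total $g_j$ if the message on $J$ has $A(\xi)=b$, and is zero otherwise.

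This is clear at level 0. At level $j$, the demands below a codeword drain have disjoint supports. For a codeword other than the true one, they total at most $\frac34Lg_{j-1}$, and the drain meets them itself. The drain of the true codeword meets three quarters of its demand in each period, leaving a total of $g_j$. This proves the claim. Every test has enough capacity for the demands below it, so the instance is feasible.

*Grade II schedules.* For a copy of a reader, let $Y(t)$ be the sum of $x^+(t)$ over the drains above it. The claim is that for every $J$ and $\xi$ of level $j$ there is a bit $b(J,\xi)$ such that every copy of $G(J,\xi,b(J,\xi))$ satisfies

$$\sum_{t\in J}Y(t)\ge g_j-\Gamma_j\,\mathrm{err}(J),\qquad \Gamma_j=3\cdot2^j-2.$$

Level 0 is (11). For level $j$, fix $\xi\in[\kappa]^{j-1}$ and put $\omega_l=b(J_l,\xi)$. The induction hypothesis and (10), applied to test 1, give

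$$\mathrm{agr}(\omega)g_{j-1}\ge Lg_{j-1}-(\Gamma_{j-1}+1)\,\mathrm{err}(J).$$

Let $\gamma$ be a codeword nearest to $\omega$, and let $b(J,(\xi,i))$ be its $i$th message bit. In a copy of the corresponding reader, let $x$ be the signal of the drain for $\gamma$. Summing the induction hypothesis over the positions where $\gamma_l=\omega_l$ gives

$$\sum_{t\in J}(Y+x^+)\ge Lg_{j-1}-(2\Gamma_{j-1}+1)\,\mathrm{err}(J).$$

Subtracting (10) proves the claim, since $\Gamma_j=2\Gamma_{j-1}+2$.

Here $d=c+3$, so $\eta=O(c\,\varepsilon^{1/5})$. For small $a_0$ and $\varepsilon$, one has $21\cdot8^c(\eta+2\varepsilon)<1$, and hence $(\Gamma_c+1)\mathrm{Err}<g_c$. By the claim and (10), test 2 now forces the three top blocks to give the same assignment. Test 3 forces this assignment to satisfy every clause.

*Size.* The construction takes time $2^{O(cL)}$, so $\log N=O(c\,r^{1/c})$. A running time of $\exp((\log N)^{c-1})$ would decide the formula in time $2^{o(r)}$.

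**Proof of (iii).** Here $d=2$ and $\eta=O(\varepsilon^{1/5})$. Put $c=\lfloor1/(100(\eta+2\varepsilon))\rfloor$. Use the frame with one block of level $c$, which has $P=L^c$ pairs. Attach two kinds of drains to the root, all monitored by $X\ge0$.

- For each block $J$ of positive level and each $\omega\in\{0,1\}^L$ with $L/2$ ones, attach a drain of capacity $|J|/4$, where $|J|$ counts periods. It is monitored in slot $\omega_l$ of every pair in $J_l$.
- For $b=0,1$, attach a *long* drain of capacity $3P/4$, monitored in slot $b$ of every pair.

Consider the two patterns in which all bits are equal, with each drain discharging only as required. Each pattern obeys every rule except the capacity of one long drain. In their average, both long drains always retain at least $P/4$. On an interval of at most $P/4$ periods, both patterns therefore become plans if the long drains start at their average charges. The average is thus feasible for $\mathcal H_K$ whenever $K\le P/4$. For large $L$, one has $\log n\le2L$ and $P/4\ge(\log n)^{c-1}$.

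Suppose a grade II schedule exists. Let $\phi_J$ be the mean of $(-1)^{\text{bit}}$ over the pairs in $J$. For a drain of the first kind, (10) and (11) give

$$\frac1L\sum_l(-1)^{\omega_l}\phi_{J_l}\le\frac{8\,\mathrm{err}(J)}{|J|}.$$

Choose $\omega_l=0$ on the larger half of the $\phi_{J_l}$. The left side is then their mean absolute deviation from a median. Since they lie in $[-1,1]$, their variance is at most $16\,\mathrm{err}(J)/|J|$.

Let $\phi$ be the mean over all pairs. The total variance $1-\phi^2$ is the sum over the $c$ levels of the averages of these variances. Hence

$$1-\phi^2\le\frac{8c\,\mathrm{Err}}{P}\le24c(\eta+2\varepsilon)\le0.24.$$

For the long drains, (10) and (11) give $P(1+|\phi|)/2\le3P/4+2\,\mathrm{Err}$, so $|\phi|\le0.62$. The two bounds are incompatible. □

Two observations follow.

1) The exemptions in Theorem 2 are needed. Removing them makes the problem NP-hard, and under ETH the polynomial time for grade I cannot be attained for grade II.

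2) Even the exact hull of the entire network over any fixed number of periods does not guarantee a grade II schedule. Theorems 1 and 3(iii) determine the required window length as $(\log n)^{(1/\varepsilon)^{\Theta(1)}}$, without any complexity assumption.

## V. CONCLUSIONS AND FUTURE WORK

For fixed accuracy, DESOS on radial networks satisfying (4) is polynomial at grade I, quasi-polynomial at grade II, and NP-hard at grade III. The upper bounds allow arbitrary horizons, capacities and price signs. The lower bounds already hold with lossless units.

The schemes establish complexity bounds, and their constants are too large for direct use. The exponent of $\log N$ for grade II is located only between orders $\log(1/\varepsilon)$ and $\varepsilon^{-2}\log(1/\varepsilon)$. Closing this gap remains open.

## VI. APPENDIX

**Proof of Proposition 1**

On a tree, the solutions of (1) with positive voltages correspond to phasor solutions with $V_0=1$ [2]. Equations (1) and (2a) are therefore the fixed-point equations of

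$$V_k\mapsto1+\sum_lZ_{kl}\Big(\frac{s_l^0+R_lu_l}{V_l}\Big)^{*},\qquad u_k\mapsto y_k-\frac{\alpha_kp_k^2+\beta_kq_k^2}{|V_k|^2}.\tag{12}$$

By (4), this map sends the set $|V_k-1|\le1/4$, $|u_k|\le2$ into the set $|V_k-1|\le2/9$, $|u_k|\le1.86$.

For two points of the first set, put $a_k=3|\Delta V_k|$ and $b_k=|\Delta u_k|$. Their images under controls differing by $\Delta y$ satisfy

$$a_k'\le\sum_l|Z_{kl}|\hat s_l\big(\tfrac{16}9a_l+2b_l\big),\qquad b_k'\le0.32a_k+0.36b_k+|\Delta y_k|.$$

The coefficient matrix $A$ is nonnegative, does not depend on the points, and has row sums at most $0.7$. The map is thus a contraction. At the fixed points,

$$(a,b)\le(I-A)^{-1}(0,|\Delta y|),$$

and $(I-A)^{-1}$ has row sums at most $10/3$. This gives (5) for $V$ and $u$. The normalized current of a branch is a weighted average of bounded Lipschitz functions of the downstream pairs $(V_l,u_l)$. Since $S_{ik}=V_iI_{ik}^*$ and $\ell_{ik}=|I_{ik}|^2$, (5) follows for the other variables.

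Finally, a solution satisfying (3) has $|V_l|\ge2^{-1/2}$. Then (12) gives $|V_k-1|\le\sqrt2/6<1/4$ and $|y_k|\le1+2\alpha_k\le1.1$. □

**Proof of Proposition 5**

Put $\tau=h/M$, and give a station $a$ at depth $j$ the rating $R_a=\tau^j$. The station has four buses.

- Its *junction* is connected to the parent junction, or to bus 0. The impedance is $h^4/R_a$ for a cell and $\mathrm jh^4/R_a$ for a switch.
- Its *unit bus* is connected to the junction by the resistance $h/R_a$.
- Two *monitor buses* are each connected to the junction by the resistance $h^4/(\tau R_a)$. Their injections are $-\tau R_a\lambda(t)$, where $\lambda(t)$ is the lower or the upper bound on $X_a(t)$. An absent bound is set to $-d$ or $d$.

Consider the terms $|Z_{kl}|\hat s_l$ for a bus $k$ of station $a$. The term $l=k$ is $O(h)$ at a unit bus and $O(dh^4)$ at a monitor bus. Each other unit on the root path of $a$ contributes $O(h^4)$. Every remaining term is $O(d\tau h^4)$, and these total $O(dh^5)$. Hence (4) holds, and all voltages are $1+O(h)$.

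Substituting this in (12) gives $v=1+O(dh^4)$ at junctions. At monitor buses it gives

$$v=1+2h^4\big(X_a-\lambda+O(dh)\big).$$

Let $C_4dh$ bound the error inside the parentheses. Impose $v\ge1-2C_4dh^5$ at the lower monitor bus and $v\le1+2C_4dh^5$ at the upper one. Statements (i) and (ii) follow for the monitors.

For a unit bus $k$ with junction $i$, equations (1) give

$$v_k=v_i+2hp-h^2|u|^2/v_k.$$

At a drain, impose $v_k\ge1-2h^2$. This holds for $u\in[0,1]$. If it holds within $h^5$, then $p\ge-O(h)$.

At a switch $p=0$, so $v_k=1-h^2q^2+O(dh^4)$. Impose $v_k\le1-h^2+h^3$. This holds for $q=\pm1$. If it and the converter limit hold within $h^5$, then $|q|=1+O(h)$.

All remaining voltage and branch limits are chosen to be slack. □
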